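# Exact Total Variation Denoising with Polylogarithmically Many Submodular Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) denoising for a submodular function $F$ on $n$ elements amounts to projecting a vector $u$ onto the base polytope of $F$. The known exact reductions to submodular function minimization (SFM) need either up to $n$ calls to an SFM oracle or a number of calls that grows with the precision of $u$. We give a randomized algorithm over ordered partitions that returns the exact solution for every real vector $u$. It makes $O(\log^3 n+\log M)$ calls when $F$ takes integer values bounded by $M$, and so $O(\log^3 n)$ calls for every matroid. For an arbitrary real-valued $F$ it makes $O((\sigma+\log n)\log^2 n)$ calls, where $\sigma$ counts the scales occupied by the second differences of $F$. This bound is optimal in $\sigma$ up to logarithmic factors. For summands with few scales, decomposition methods that assume exact TV oracles can therefore be run with SFM oracles at a polylogarithmic overhead.

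## 1. Introduction

Let $V=\{1,\dots,n\}$ with $n\ge2$, let $F:2^V\to\mathbb R$ be submodular with $F(\varnothing)=0$, and let $f$ be its Lovász extension. For $u\in\mathbb R^n$ we write $u(A)=\sum_{i\in A}u_i$. The SFM problem is
$$\min_{A\subseteq V}\ F(A)-u(A),\tag{1}$$
and the TV problem is
$$\min_{w\in\mathbb R^n}\ f(w)-u^\top w+\tfrac12\|w\|_2^2 .\tag{2}$$

Fast methods for sums of submodular functions solve (2) repeatedly for each summand, although often only a routine for (1) is available. Kumar and Bach (2017) start from this mismatch: an exact TV oracle may cost $n$ times as much as an SFM oracle. Their active-set method reduces the overhead in practice through warm starts. We show that for a broad class of functions the overhead is polylogarithmic in the worst case.

*Relationship with existing work.* Two reductions from (2) to (1) treat the oracle as a black box. Divide-and-conquer (Fujishige, 1980; Groenevelt, 1991) is exact and takes up to $n$ calls, when all subproblems at one depth count as one call. Bisection (Tarjan et al., 2006; Chambolle and Darbon, 2009; Jegelka et al., 2013) reaches relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ calls. It can be made exact for rational data, at a cost that grows with their bit length. The exact reduction of Axiotis et al. (2021) for cuts in general graphs also depends on the bit length. So does the line search of Gupta and Zhu (2026), which trades SFM calls for function evaluations. The constrained TV oracle of Kumar et al. (2019) still takes $n$ calls in the worst case.

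Some particular SFM algorithms extend to (2) at no asymptotic cost (Gallo et al., 1989; Fleischer and Iwata, 2003). Those results do not apply to an arbitrary oracle.

We want a bound that is independent of $u$, in the spirit of Tardos (1986). The rounding of Frank and Tardos (1987) does not give a sublinear bound, because it produces numbers with $O(n^3)$ bits. Both black-box reductions take $\Omega(n)$ calls already for $F=0$ and $u_i=n^{-2i}$. In that example the entries of $u$ would be good thresholds. In general, the entries of the solution are averages over unknown sets, in which the data may cancel to any precision.

Our algorithm keeps an ordered partition whose blocks are known to be inseparable, and takes the median of their values as its next threshold. We show that a block whose value is far from correct must then leave the subproblem, merge with another block, or exhibit a second difference of $F$ at the current scale. The last outcome can occur in only one round per scale.

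Several ingredients are borrowed. The oracle model and the block values are those of Kumar and Bach (2017). Merging elements that cannot be separated at the current precision is standard in strongly polynomial algorithms (Orlin, 1993; Iwata et al., 2001; Végh, 2016), and pruning at a median follows Megiddo (1983). Section 3 adapts the algorithm of Schudy (2008) for strongly connected components to a relation that we can query only approximately.

*Contributions.*

- We solve (2) exactly with $O((\sigma+\log n)\log^2n)$ SFM calls, for every $u\in\mathbb R^n$ (Section 4). This is $O(\log^3n)$ for matroid rank functions, for polynomially bounded integer functions, and for cuts whose real weights lie within a polynomial ratio of one another. To our knowledge, the best previous black-box bound independent of $u$ was $O(n)$.
- We apply this to decomposable problems (Section 5). Alternating projections and related methods can be run exactly with SFM oracles at the same overhead. The algorithm also solves (2) with $\tilde O(\sqrt m)$ calls for any cut function with $m$ edges and arbitrary real weights.

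## 2. Review of Submodular Analysis

Logarithms are in base 2. From now on, $w$ denotes the solution of (2), and $G=F-u$.

*Base polytope and slack.* The base polytope is
$$B(F)=\{s\in\mathbb R^n:\ s(V)=F(V),\ s(A)\le F(A)\text{ for all }A\subseteq V\}.$$
A *level set* is a set of the form $\{i:w_i>\lambda\}$ or $\{i:w_i\ge\lambda\}$. We use one classical result (Fujishige, 1980; Bach, 2013, Sec. 8): a vector $w$ solves (2) if and only if $s=u-w$ lies in $B(F)$ and $s(A)=F(A)$ for every level set $A$ of $w$.

The *slack* of a set $A$ is
$$H(A)=G(A)+w(A).$$
Thus $H$ is submodular and nonnegative, and it vanishes on level sets, including $\varnothing$ and $V$. In particular,
$$H(A\cup B)\le H(A)+H(B),\qquad H(A\cap B)\le H(A)+H(B).\tag{3}$$
The algorithm does not know $H$.

*The SFM oracle.* A *call* takes an ordered partition $(A_1,\dots,A_k)$ of $V$, with prefixes $B_l=A_1\cup\dots\cup A_l$, and a vector $h\in\mathbb R^n$. For each $l$ it returns $F(B_l)$ and the least and greatest solutions of
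$$\min_{C\subseteq A_l}\ F(B_{l-1}\cup C)-h(C).$$

This is the access used in one iteration of divide-and-conquer or of the method of Kumar and Bach (2017), except that we specify which minimizers are returned. The subproblems have total size $n$. For a superadditive cost, a call is therefore no more expensive than one SFM problem on $V$ together with one run of the greedy algorithm. We force elements into or out of $C$ by refining the partition.

*Cells and thresholds.* A *cell* is a nonempty set $X=T'\setminus T$, where $T\subset T'$ are level sets. For $A\subseteq X$,
$$G(T\cup A)-G(T)+\lambda|A|=H(T\cup A)+\sum_{i\in A}(\lambda-w_i).\tag{4}$$
The least and greatest minimizers of (4) are $\{i\in X:w_i>\lambda\}$ and $\{i\in X:w_i\ge\lambda\}$. We call their computation *thresholding at $\lambda$*. One call thresholds any number of disjoint cells, each at its own value. The mean of $w$ on $X$ is $-(G(T')-G(T))/|X|$, which the oracle also provides.

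*Scales.* For distinct $i,j\notin S$, the *second difference*
$$\delta_{ij}(S)=F(S\cup\{i\})+F(S\cup\{j\})-F(S)-F(S\cup\{i,j\})$$
is nonnegative. The functions $F$, $G$ and $H$ have the same second differences.

Put $\rho=n^{\lceil\log n\rceil}$, and call an interval $[t,\rho t]$ with $t>0$ a *scale*. Let $\sigma$ be the least number of scales that cover all positive second differences. Let $\sigma_i$ be the least number that cover those involving the element $i$. Our bounds depend on
$$\tau=\min\Big\{\sigma,\ \Big(\sum_{i\in V}\sigma_i\Big)^{1/2}\Big\}.$$
None of these quantities depends on $u$. If the positive second differences lie within a ratio $R$ of one another, then
$$\sigma\le1+\frac{\log R}{\log^2n}.\tag{5}$$
For an integer-valued function with $|F|\le M$ we may take $R=4M$.

## 3. Ordered Partitions with Small Slack

In this section, $X=T'\setminus T$ is a cell, and we know numbers $\alpha$ and $\eta>0$ such that $|w_i-\alpha|\le\eta$ for all $i\in X$. The *prefixes* of an ordered partition $(A_1,\dots,A_k)$ of $X$ are the sets $B_l=T\cup A_1\cup\dots\cup A_l$. We construct a partition whose prefixes have small slack and whose blocks cannot be split by any set of much smaller slack. We use the constants
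$$N=3n^3,\qquad L=\lceil25\log n\rceil,\qquad K=N^{4L}.$$
Note that $\log K=O(\log^2n)$ and $K\ge2n^2\rho$.

### 3.1 Precedence at a Given Precision

For $\theta\ge0$, write $i\to_\theta j$ if every set $S\subseteq V$ with $H(S)\le\theta$ that contains $i$ also contains $j$. This relation is reflexive and transitive, and it shrinks as $\theta$ grows.

A set is *$\theta$-rigid* if $i\to_\theta j$ for all of its elements $i,j$. Equivalently, no set of slack at most $\theta$ splits it. Since level sets have zero slack, $w$ is constant on a rigid set.

**Lemma 1.** *If $D$ is closed under $\to_\theta$, then $H(D)\le n^2\theta$.*

*Proof.* We may assume $D\ne\varnothing,V$. For $i\in D$ and $j\notin D$, there is a set $S_{ij}$ of slack at most $\theta$ that contains $i$ and not $j$. Then $D=\bigcup_{i\in D}\bigcap_{j\notin D}S_{ij}$, and (3) gives the bound. ∎

### 3.2 Approximate Closures from the Oracle

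Let $\theta\ge\eta$ and $\varepsilon=2n^2\theta$. Let $B\subseteq V$ and $Y\subseteq X\setminus B$ satisfy $H(B)\le\theta$ and $H(B\cup Y)\le\theta$. We define two operations *in $(B,Y)$ at precision $\theta$*, each costing one call.

- The *forward closure* of $S\subseteq Y$ is the least minimizer $C$ of $G(B\cup C)+(\alpha+\varepsilon)|C|$ over $S\subseteq C\subseteq Y$.
- The *backward closure* of $x\in Y$ is $P=Y\setminus C$, where $C$ is the greatest minimizer of $G(B\cup C)+(\alpha-\varepsilon)|C|$ over $C\subseteq Y\setminus\{x\}$.

**Lemma 2.**

(a) *The forward closure $C$ of $S$ satisfies $H(B\cup C)\le N\theta$. For every $j\in C$ there is $i\in S$ with $i\to_\theta j$.*

(b) *The forward closure is nondecreasing in $S$.*

(c) *The backward closure $P$ of $x$ satisfies $H(B\cup(Y\setminus P))\le N\theta$, and $j\to_\theta x$ for every $j\in P$.*

*Proof.* (a) Up to a constant, the objective is
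$$H(B\cup C)+\sum_{i\in C}(\varepsilon+\alpha-w_i),$$
and each coefficient in the sum lies in $[\varepsilon-\theta,\varepsilon+\theta]$. Comparing $C$ with $Y$ gives $H(B\cup C)\le\theta+n(\varepsilon+\theta)\le N\theta$.

Let $D$ be the set of elements reached from $S$ by $\to_\theta$. The set $C\cap D$ is feasible, and $B\cup(C\cap D)=(B\cup C)\cap(B\cup D)$. By (3) and Lemma 1, replacing $C$ by $C\cap D$ raises the slack by at most $(n^2+1)\theta$. If $C\cap D\ne C$, it lowers the sum by at least $(2n^2-1)\theta$, which is larger. Hence $C\subseteq D$.

(b) Let $S\subseteq S'$ have closures $C$ and $C'$. The set $C\cup C'$ is feasible for $S'$, so its objective is at least that of $C'$. By submodularity, the objective of $C\cap C'$ is then at most that of $C$. Since $C\cap C'$ is feasible for $S$ and $C$ is the least minimizer, $C\subseteq C'$.

(c) Up to a constant, the objective is $H(B\cup C)+\sum_{i\in P}(\varepsilon+w_i-\alpha)$. Comparing $C$ with $\varnothing$ gives the bound on the slack.

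The set $D=\{j:j\not\to_\theta x\}$ is closed and does not contain $x$. Replacing $C$ by $C\cup(Y\cap D)$ turns $B\cup C$ into $(B\cup C)\cup((B\cup Y)\cap D)$, which raises the slack by at most $(n^2+1)\theta$. As in (a), this would lower the objective unless $P\cap D=\varnothing$. ∎

### 3.3 Regrouping Algorithm

The algorithm below refines an ordered partition of $X$. Empty parts are discarded, and all parts share the same calls.

> **Algorithm 1 (regrouping).**
> **Data:** a cell $X$ and the numbers $\alpha,\eta$.
> **Result:** an ordered partition of $X$.
>
> Start from the single unfinished part $X$, with $\theta=\eta$, and perform $L$ passes. In a pass, put $\theta_r=N^r\theta$ and do the following for every unfinished part $W$, where $B$ is the prefix preceding $W$.
>
> 1. Order $W$ uniformly at random. Let $R_j$ denote the forward closure of the first $j$ elements in $(B,W)$ at precision $\theta_0$.
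> 2. Find by binary search the index $j$ with $|R_{j-1}|\le|W|/2<|R_j|$. Let $x$ be the $j$-th element, $B'=B\cup R_{j-1}$ and $Y=R_j\setminus R_{j-1}$.
> 3. In $(B',Y)$, compute the backward closure $P$ of $x$ at precision $\theta_1$ and the forward closure $Q$ of $\{x\}$ at precision $\theta_2$.
> 4. Replace $W$ by $(R_{j-1},\ Q\setminus P,\ Q\cap P,\ Y\setminus Q,\ W\setminus R_j)$, and mark $Q\cap P$ as finished.
>
> After each pass, replace $\theta$ by $\theta_4$. If some part is unfinished after $L$ passes, start again.

**Proposition 3.** *One attempt of Algorithm 1 takes $O(\log^2n)$ calls and fails with probability at most $|X|n^{-8}$. On success, all blocks are $\eta$-rigid and all prefixes have slack at most $K\eta$.*

*Proof.* Each pass takes $O(\log n)$ calls.

*Correctness.* Suppose that all prefixes have slack at most $\theta$ when a pass begins, as they do initially. By Lemma 2, the sets $R_j$ increase from $R_0=\varnothing$ to $R_{|W|}=W$, and $H(B\cup R_j)\le\theta_1$. We have $x\in Y$, because $x\in R_{j-1}$ would imply $R_j=R_{j-1}$. Step 3 is therefore well defined, and
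$$H(B'\cup(Y\setminus P))\le\theta_2,\qquad H(B'\cup Q)\le\theta_3.\tag{6}$$
The prefix $B'\cup(Q\setminus P)$ is the intersection of these two sets. Thus every new prefix has slack at most $\theta_2+\theta_3\le\theta_4$, and the bound after $L$ passes is $K\eta$.

Every $z\in Q\cap P$ satisfies $x\to_{\theta_2}z$ and $z\to_{\theta_1}x$. Hence $Q\cap P$ is $\eta$-rigid.

*Probability of failure.* Fix $z\in X$. While $z$ lies in an unfinished part $W$, put
$$U_r=\{y\in W:y\to_{\theta_r}z\},\qquad\Psi=|W|\,|U_0|.$$
Put $\Psi=0$ once the part of $z$ is finished. The value $\Psi'$ at the start of the next pass is always at most $|W||U_3|$.

Let $y$ be the first element of $U_0$ in the random order, and let $i$ be its position. Then $y$ is uniform on $U_0$, and $z\notin R_{i-1}$ by Lemma 2(a). Suppose that $y\in U_3$. The set $B\cup R_i$ contains $y$ and has slack at most $\theta_1$, so $z\in R_i$. There are two cases.

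- If $i\ne j$, then $z$ lies in $R_{j-1}$ or in $W\setminus R_j$. Hence $\Psi'\le|W||U_3|/2$.
- If $i=j$, then $y=x$, and $z\in Q$ by (6). Either $z$ is finished or its new part is $Q\setminus P$. Every $y'\in Q\setminus P$ satisfies $y\to_{\theta_2}y'$ by Lemma 2(a), and $y'\not\to_{\theta_2}y$ by the first bound in (6). Hence $\Psi'\le|W|\,g(y)$, where
$$g(y)=\big|\{y'\in U_3:\ y\to_{\theta_2}y',\ y'\not\to_{\theta_2}y\}\big|.$$

In both cases $\Psi'\le|W|(|U_3|+g(y))/2$. The relation counted by $g$ is asymmetric, so the average of $g$ over $U_3$ is at most $|U_3|/2$. Therefore $\mathbb E[\Psi'\mid y\in U_3]\le\frac34|W||U_3|$. With $q=|U_3|/|U_0|\le1$, we obtain
$$\mathbb E[\Psi']\le q\,(1-q/4)\,\Psi\le\tfrac34\Psi .$$
Initially $\Psi\le n^2$, and $\Psi\ge1$ while $z$ is unfinished. So $z$ is unfinished after $L$ passes with probability at most $n^2(3/4)^L\le n^{-8}$. A union bound over $X$ completes the proof. ∎

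## 4. Exact Total Variation Denoising

### 4.1 Values of the Blocks

We maintain a partition of $V$ into cells. Each unsolved cell $X$ carries an ordered partition $(A_1,\dots,A_k)$ and a precision $\eta\in(0,\infty]$, with three invariants:

- **(I1)** $w$ varies by at most $\eta$ on $X$;
- **(I2)** every prefix has slack at most $K\eta$;
- **(I3)** every block is $\eta$-rigid.

They hold for $X=V$, split into singletons in any order, with $\eta=\infty$.

A smaller cell $X_1=T_1'\setminus T_1\subseteq X$ is a union of blocks, by (I3). It *inherits* these blocks, in the same order, together with $\eta$. Its prefixes have the form $(B_l\cup T_1)\cap T_1'$, so (3) shows that the invariants are preserved.

The *value* of the block $A_l$ is
$$v_l=-\frac{G(B_l)-G(B_{l-1})}{|A_l|}.$$
For $i\in A_l$ we have $v_l=w_i-(H(B_l)-H(B_{l-1}))/|A_l|$, and hence
$$|v_l-w_i|\le K\eta .\tag{7}$$

### 4.2 Distance to a Threshold

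The distance from a threshold $p$ to an entry $w_z$ may be arbitrarily small. A constant number of calls determines it within a factor $n$, which allows the algorithm to skip any number of scales.

**Lemma 4.** *Let $z\in X$ and $\Delta=|w_z-p|>0$. Consider the minimum of $G(T\cup A)+p|A|$ over $A\subseteq X$. Let $\gamma$ be its increase when we require $z\notin A$ (if $w_z>p$) or $z\in A$ (if $w_z<p$). Then $\Delta\le\gamma\le n\Delta$.*

*Proof.* By (4), the objective at $A$ exceeds its minimum by
$$H(T\cup A)+\sum_{i\in X\setminus A}(w_i-p)_++\sum_{i\in A}(p-w_i)_+ .$$
Under the constraint, $z$ contributes $\Delta$. For the upper bound, take $A=\{i\in X:w_i>w_z\}$ if $w_z>p$, and $A=\{i\in X:w_i\ge w_z\}$ otherwise. The slack vanishes, and every element contributes at most $\Delta$. ∎

### 4.3 Active-set Algorithm

> **Algorithm 2.**
> **Data:** an SFM oracle for $F$, and $u\in\mathbb R^n$.
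> **Result:** the solution $w$ of (2).
>
> Start from the cell $V$, split into singletons, with $\eta=\infty$. Until all cells are solved, perform the following round on all unsolved cells $X$ simultaneously.
>
> 1. Compute a median $p$ of $v_1,\dots,v_k$. Choose a block uniformly at random, and an element $z$ in it.
> 2. Threshold at $p$. If $w_z=p$, split $X$ into the sets $X^+,X^0,X^-$ on which $w$ is above, equal to and below $p$. Mark $X^0$ as solved and go to step 6.
> 3. Compute $\gamma$ from Lemma 4, and put $\eta'=\min\{\eta,\gamma/n\}/K^2$.
> 4. Bisect whichever of $[p,p+\gamma]$ and $[p-\gamma,p]$ contains $w_z$, until a closed interval $J\ni w_z$ of length at most $\eta'$ remains. Split $X$ into the sets $X^+,X^0,X^-$ on which $w$ is above, in and below $J$.
> 5. Give $X^0$ the precision $\eta'$ and the partition computed by Algorithm 1 from $\eta'$ and any $\alpha\in J$.
> 6. Threshold each nonempty unsolved cell among $X^+,X^0,X^-$ at its mean. If no element is above the mean, the cell is solved. Otherwise, split off the elements above the mean.
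>
> Except in step 5, new cells inherit their partition and precision.

**Theorem 5.** *For every submodular $F$ and every $u\in\mathbb R^n$, Algorithm 2 returns the exact solution of (2). It makes*
$$O\big((\tau+\log n)\log^2n\big)$$
*calls, both in expectation and with probability at least $1-1/n$. In particular, it makes $O(\log R+\log^3n)$ calls if the positive second differences of $F$ lie within a ratio $R$. It makes $O(\log M+\log^3n)$ calls if $F$ is integer-valued with $|F|\le M$.*

The algorithm does not need to know $\tau$, $R$ or $M$.

### 4.4 Proof of Convergence

*Correctness and cost of a round.* Proposition 3 shows that step 5 preserves the invariants. A cell is declared solved only when $w$ equals a known constant on it, so the output is exact.

Put $\Delta=|w_z-p|$. By (I1) and (7), $\Delta\le(K+1)\eta$. Lemma 4 then gives $\gamma/\eta'\le n(K+1)K^2$, so step 4 takes $O(\log^2n)$ calls. By Proposition 3, the first attempt of Algorithm 1 succeeds in all cells with probability at least $1-n^{-7}$. Conditionally on the past, a round therefore takes $O(\log^2n)$ calls, both in expectation and with this probability.

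The prefixes produced in step 5 have slack at most $K\eta'\le\eta$. By (I3) they split no old block, so *each new block is a union of old blocks*. After step 6, every unsolved cell has fewer blocks than the cell it came from. There are thus at most $n$ rounds.

*Progress in a round.* Suppose that $\Delta>0$. Call a block $A_l$ *far* if $|v_l-w_z|\ge\Delta$. Since $p$ is a median, at least $k/2$ blocks are far. Say that a block *survives* if it is also a block of the partition of $X^0$ computed in step 5.

**Lemma 6.** *If a far block $A$ survives, then there are $i\in A$, $j$ and $S$ such that*
$$3\rho K\eta'<\delta_{ij}(S)\le3K\eta .$$

*Proof.* Let $B$ and $B'$ be the prefixes preceding $A$ in the old and new partitions, and let $v$ and $v'$ be the two values of $A$. Lemma 4 gives $\eta'\le\Delta/K^2$. Applying (I1) and (7) to $X^0$, we get
$$|v'-w_z|\le(K+1)\eta'\le\Delta/2 .$$
Since $A$ is far, $|v-v'|\ge\Delta/2$.

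Write $G(A\mid C)=G(A\cup C)-G(C)$, so that $G(A\mid B)=-|A|v$ and $G(A\mid B')=-|A|v'$. Let $I=B\cap B'$. By submodularity, $G(A\mid I)$ is at least as large as both of these numbers. Hence one of the sets $C\in\{B,B'\}$ satisfies
$$d:=G(A\mid I)-G(A\mid C)\ge\Delta/2 .$$

Modular terms cancel in $d$, so we may compute it from $H$. Since $I\cup A=(B\cup A)\cap(B'\cup A)$, the bounds (3) and (I2) give
$$d=H(I\cup A)-H(I)-H(C\cup A)+H(C)\le H(I\cup A)+H(C)\le3K\eta .$$

Adding the elements of $A$ and of $C\setminus I$ one at a time expresses $d$ as a sum of $|A|\,|C\setminus I|\le n^2/4$ second differences $\delta_{ij}(S)$ with $i\in A$. They are all nonnegative, so the largest lies in $[2\Delta/n^2,\,3K\eta]$. Finally, $K\ge2n^2\rho$ gives
$$3\rho K\eta'\le\frac{3\rho\Delta}{K}<\frac{2\Delta}{n^2}.\qquad∎$$

*Number of rounds.* Fix an element $e$ and follow the cells that contain it. Along this sequence, the number $k$ of blocks strictly decreases and $\eta$ never increases. Call a round *stalled* if $\Delta>0$, $e\in X^0$, and at least $k/4$ far blocks survive.

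We claim that at most $5\tau$ rounds are stalled. Call a scale $[t,\rho t]$ *live* if $t\le3K\eta$. A scale containing the second difference of Lemma 6 is live before a stalled round. It is never live afterwards, because $t\ge\delta_{ij}(S)/\rho>3K\eta'$. Applying this to a cover by $\sigma$ scales shows that at most $\sigma$ rounds are stalled.

For the second bound, put $\Sigma=\sum_i\sigma_i$, and fix a cover by $\sigma_i$ scales for each element $i$. This gives $\Sigma$ pairs consisting of an element and one of its scales. Distinct surviving blocks yield distinct elements in Lemma 6, so a stalled round ends the life of at least $k/4$ pairs. Hence at most $4\sqrt\Sigma$ stalled rounds have $k\ge\sqrt\Sigma$. At most $\sqrt\Sigma$ rounds have $k<\sqrt\Sigma$, and the claim follows.

Call a round *central* if $w\ge w_z$ on at least $k/4$ blocks and $w\le w_z$ on at least $k/4$ blocks. Conditionally on the past, a round is central with probability at least $1/2$. Consider a central round that is not stalled and after which $e$ is unsolved.

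- If $e\in X^+\cup X^-$, its new cell has at most $3k/4$ blocks.
- If $e\in X^0$, then at least $k/4$ far blocks either lie outside $X^0$ or are merged with other blocks. The new cell has at most $7k/8$ blocks.

The number of central rounds is therefore at most $c=5\tau+\log_{8/7}n+1$. Let $r=\lceil4c+24\ln n\rceil$. The probability that $e$ is unsolved after $r$ rounds is at most
$$\mathbb P\big(\mathrm{Bin}(r,\tfrac12)\le r/4\big)\le\exp(-r/8)\le n^{-3},$$
by Hoeffding's inequality.

Thus all elements are solved within $r=O(\tau+\log n)$ rounds with probability at least $1-n^{-2}$. There are never more than $n$ rounds, so the expected number is at most $r+1$. The probability that some attempt of Algorithm 1 fails is at most $n^{-6}$. Together with the cost of a round, this proves the main bound. The two special cases follow from (5). ∎

### 4.5 Discussion

*Arithmetic.* Between calls, the algorithm performs $O(n)$ arithmetic operations, comparisons and random choices. The numbers $p$ and $\gamma$ are combinations of a constant number of values of $G$, with coefficients of $O(\log n)$ bits. Every finite precision has the form $\gamma/(nK^{2j})$ with $j\le n$. On rational data, all numbers therefore have polynomial bit length, and the reduction is strongly polynomial.

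*Warm starts.* Suppose that we know $\tilde w$ and $\varepsilon>0$ with $\|\tilde w-w\|_\infty\le\varepsilon$. The solution for another input $\tilde u$ qualifies with $\varepsilon=\|\tilde u-u\|_2$, since proximal maps are nonexpansive.

Sort $\tilde w$ and cut it wherever consecutive entries differ by more than $2\varepsilon$. The resulting groups are cells that satisfy (I1) with $\eta=2n\varepsilon$. Algorithm 1, with $\alpha$ equal to any entry of $\tilde w$ in the group, establishes (I2) and (I3). When Algorithm 2 starts from this state, Lemma 6 involves only second differences of size at most $6nK\varepsilon$. For an integer-valued $F$, the number of calls becomes
$$O\big(\log(1+\varepsilon)+\log^3n\big),$$
however large the values of $F$ are.

*Dependence on the scales.* Some hypothesis on $F$ is needed. Appendix A shows that neither of the two terms defining $\tau$ can be improved by more than logarithmic factors.

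## 5. Decomposable Problems

*Methods based on TV oracles.* Let $F=F_1+F_2$, with an SFM oracle for each summand. Alternating projections, averaged alternating reflections and Dykstra's algorithm solve one TV problem per summand in each iteration (Jegelka et al., 2013; Kumar and Bach, 2017). Their inputs come from earlier projections, so their bit length can grow with the iteration count, and the cost of exact bisection grows with it.

The bound of Theorem 5 is unaffected by this growth. We obtain the first $t$ iterates of any of these methods exactly with
$$O\big(t\,(\tau(F_1)+\tau(F_2)+\log n)\log^2n\big)$$
SFM calls in expectation. Guarantees proved for exact TV oracles, such as the linear rate of Nishihara et al. (2014), apply unchanged. The same reasoning covers any number of summands.

*Sums of small terms.* Suppose instead that we have an SFM oracle for the whole sum. For the cut function of a graph with $m$ edges and weights $a(i,j)\ge0$, we have $\delta_{ij}(S)=2a(i,j)$. Thus $\sum_i\sigma_i\le2m$, and
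$$O\big((\sqrt m+\log n)\log^2n\big)$$
calls suffice for arbitrary real weights.

The same bound holds for any sum of $m$ submodular terms of bounded arity in which each pair of elements occurs in a bounded number of terms. Indeed, only $O(m)$ pairs have a nonzero second difference, and each $\delta_{ij}$ takes a bounded number of values. The terms need not be representable by cuts.

## 6. Conclusion

The number of SFM calls needed for exact TV denoising is governed by the scales of the submodular function, whatever the input vector. For matroids and polynomially bounded integer functions, it falls from $O(n)$ to $O(\log^3n)$.

The result is theoretical: the constants are large, and we report no experiments. We do not know whether a deterministic algorithm achieves a polylogarithmic bound. For $F_1+F_2$ we reduce the cost of each projection, and we leave open the best possible total number of calls to the two oracles.

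## Appendix A. Necessity of the Dependence on the Scales

We adapt the nested functions that Chakrabarty et al. (2022) used against evaluation oracles. A hidden modular shift at each level makes them hard for an SFM oracle as well.

**Proposition 7.** *Let $n\ge3$ and $1\le\ell\le n/2$. There is a distribution on submodular functions with $\sigma\le\ell$ and $\sum_i\sigma_i\le2\ell^2$ such that, for $u=0$, any algorithm making at most $\ell/16$ calls solves (2) with probability at most $1/2$.*

*Proof.* Fix disjoint pairs $\{a_k,b_k\}$ for $k\le\ell$, and let $V_k$ be the union of the pairs $k,\dots,\ell$. At each level $k$, label the pair as $(x_k,y_k)$ and choose $t_k\in\{-5n,5n\}$, uniformly and independently. Put $\varphi_{\ell+1}=0$. For $A\subseteq V_k$ and $S=A\cap V_{k+1}$, define
$$g_k(A)=\begin{cases}|S|&\text{if }x_k,y_k\notin A,\\ \varphi_{k+1}(S)-2n&\text{if }x_k\in A,\ y_k\notin A,\\ 3n&\text{if }x_k\notin A,\ y_k\in A,\\ -|S|&\text{if }x_k,y_k\in A,\end{cases}\qquad\varphi_k(A)=\frac{t_k|A|+g_k(A)}{18n}.$$
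Let $F(A)=\varphi_1(A\cap V_1)$.

*Scales.* If the marginal values of $\varphi_{k+1}$ lie in $[-\frac12,\frac12]$, then those of $g_k$ lie in $[-4n,4n]$. By induction, the marginal values of $\varphi_k$ lie in $[-\frac12,\frac12]$, are nonzero, and have the sign of $t_k$.

The second difference of $g_k$ for the pair $(x_k,y_k)$ is $n+\varphi_{k+1}(S)\in[\frac n2,\frac{3n}2]$. For a pair with exactly one element in $V_{k+1}$, it lies in $[\frac12,\frac32]$. For a pair inside $V_{k+1}$, it is zero or a second difference of $\varphi_{k+1}$. Hence $F$ is submodular, and its positive second differences lie in the $\ell$ intervals $(18n)^{-k}[\frac12,\frac{3n}2]$. Since $3n\le\rho$, the bounds on $\sigma$ and $\sum_i\sigma_i$ follow.

*The solution.* The marginal values along the order $x_1,\dots,x_\ell,y_\ell,\dots,y_1$ strictly increase. Indeed, in $g_k$ they equal $-2n$ at $x_k$, lie in $[-\frac12,\frac12]$ on $V_{k+1}$, and are at least $n/2$ at $y_k$. Extended by zero outside $V_1$, they form a greedy base, which equals $-w$ by the characterization in Section 2. Given the earlier levels, the four choices at level $\ell$ therefore give four different solutions.

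*Information in a call.* Say that a set *passes* level $k$ if it contains $x_k$ and not $y_k$. If $A$ fails one of the levels $1,\dots,k$, then $F(A)$ depends only on those levels. Fix a call, with vector $h$, and the levels before $k$. We define when level $k$ is *blocking*.

- Suppose that $a_k$ and $b_k$ lie in different blocks. The level is blocking if the block of $y_k$ comes first. Then no set of the form $B_{l-1}\cup C$ with $C\subseteq A_l$ passes level $k$.
- Suppose that they lie in the same block. Only the subproblem of that block contains sets passing level $k$. On sets passing all earlier levels, the marginal value of $a_k$ in $F-h$ is a known number $c$ plus a positive multiple of its marginal value in $\varphi_k$. If $c\ge0$, the level is blocking when $t_k>0$ and $x_k=a_k$. If $c<0$, it is blocking when $t_k<0$ and $y_k=a_k$. A set passing levels $1,\dots,k$ is then strictly improved by removing or adding $a_k$, respectively.

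A level is blocking with conditional probability at least $1/4$. When it is, no prefix and no minimizer passes all of the levels $1,\dots,k$, whatever the later levels are. The answer to the call then depends only on levels $1,\dots,k$.

At each call, reveal new levels in order until one is blocking or none remains. The unrevealed levels stay uniform given everything the algorithm has seen, and each call reveals at most four levels in expectation. By Markov's inequality, $\ell/16$ calls reveal level $\ell$ with probability at most $1/4$. If that level is unrevealed, the output is correct with probability at most $1/4$. ∎

## References

K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.

F. Bach. Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.

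D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.

A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 2009.

L. Fleischer and S. Iwata. A push-relabel framework for submodular function minimization and applications to parametric optimization. *Discrete Applied Mathematics*, 2003.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 1980.

G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 1989.

H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 1991.

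S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 2001.

S. Jegelka, F. Bach, and S. Sra. Reflection methods for user-friendly submodular optimization. *NIPS*, 2013.

K. S. Sesh Kumar and F. Bach. Active-set methods for submodular minimization problems. *Journal of Machine Learning Research*, 18, 2017.

K. S. Sesh Kumar, F. Bach, and T. Pock. Fast decomposable submodular function minimization using constrained total variation. *NeurIPS*, 2019.

N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 1983.

R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. *NIPS*, 2014.

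J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 1993.

W. Schudy. Finding strongly connected components in parallel using $O(\log^2n)$ reachability queries. *SPAA*, 2008.

É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 1986.

R. Tarjan, J. Ward, B. Zhang, Y. Zhou, and J. Mao. Balancing applied to maximum network flow problems. *ESA*, 2006.

L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 2016.
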